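# Randomization Does Not Identify the Winner's Curse: Selection–Estimation Trade-offs in Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study experiments that select one of $K$ treatments and report its average effect on the $N$ enrolled units, whose potential outcomes are fixed and lie in $[-1,1]$. Randomization gives an unbiased estimate for a prespecified treatment. We prove that this guarantee does not survive selection. No adaptive design, sample splitting included, admits a conditionally unbiased estimator unless its selection probabilities ignore the outcomes.

We then determine the unavoidable worst-case error. Suppose a winner is chosen in each of $d$ equal strata with regret at most $\rho$. The minimax bias has order $d\log K/(N\rho)$, provided $\rho$ is small and at least a constant multiple of $\sqrt{dK\log K/N}$. Well above this threshold we find the exact constant, both for $K\to\infty$ and for $K=2$, $d=1$. For fixed $K$ and $d=o(N)$, a rule learned with regret of order $\sqrt{d/N}$ cannot be evaluated at a faster rate than $\sqrt{d/N}$.

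For a single winner found with probability $1-\delta\ge7/8$ at gap $\Delta\to0$, the minimax conditional bias is asymptotic to $2\log(K/\delta)/(N\Delta)$ when $1\ll\log(K/\delta)\ll N\Delta^2/K$. Two-stage designs attain these bounds and give finite-sample conditional confidence intervals under arbitrary effect heterogeneity.

## 1 Introduction

A multi-treatment experiment usually ends with two reports: which treatment won, and how large its effect is. Xu, Qian and Gao (2025) proposed designing the experiment for both reports at once, subject to the estimate being unbiased given the winner. They assume a Gaussian super-population with independent potential outcomes. We ask what can be achieved when the randomization is the only source of probability.

Three distinctions locate the question.

1. Super-population versus **finite population**. If the target is a mean of a distribution from which units are sampled independently, fresh units remove the winner's curse. Many experiments enroll a fixed set of schools, clinics or markets, and their target is the average effect on that set.
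2. Prespecified versus **selected treatment**. For a prespecified treatment, the unobservable dependence between a unit's potential outcomes affects the variance of the usual estimator but not its mean. We show that after selection it affects the mean, at the order of the standard error or more.
3. Homogeneous versus **heterogeneous effects**. Randomization tests can condition on selection when the null hypothesis determines the missing outcomes. An average effect does not determine them.

Our main finding is that good selection forces bias, whatever the design and estimator. In the range of Theorem 2,

$$
\text{Regret}\times\text{Minimax bias}\ \asymp\ \frac{\log(\text{number of candidate rules})}{N}.
$$

**Contributions.**

- We prove limits that apply to every sequential design.
  - Conditional unbiasedness is impossible for any informative choice of a single winner, at every sample size (Theorem 1).
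  - We determine the trade-off between regret and bias, with exact constants in two regimes (Theorem 2). With many strata, the bias can be much larger than $N^{-1/2}$, and it then sets the minimax rate of estimation.
  - For small gaps, we determine the exact asymptotic trade-off between selection error and conditional bias. It also gives the optimal half-width of conditional confidence intervals when that bias is much larger than $N^{-1/2}$ (Theorem 3).
- We give a two-stage design whose tunings attain these limits. Its conditional guarantees hold in finite samples for any class of assignment rules (Proposition 1). This covers data-chosen subgroups, which Xu, Qian and Gao list as future work.

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 presents the design, Section 4 the theorems, and Section 5 their scope. All proofs are in the appendices.

## 2 Problem formulation

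### 2.1 Model

There are $N$ units, a control arm $0$, and treatments $[K]=\{1,\dots,K\}$ with $K\ge2$. Unit $i$ has outcome $y_i(a)\in[-1,1]$ under arm $a$, with no interference between units. The table $y=(y_i(a))$ is fixed and unknown.

A *rule* $w$ gives treatment $w(i)\in[K]$ to unit $i$. Its effect is

$$
\tau_w=\frac1N\sum_{i=1}^N\{y_i(w(i))-y_i(0)\}.
$$

Unless stated otherwise, the units form $d$ known strata of size $n=N/d$. The candidates are the $K^d$ rules that use one treatment $w_j$ throughout each stratum $j$. Write $\mu_{j,a}$ for the average of $y_i(a)$ over stratum $j$. The case $d=1$ is the choice of a single winner, and there we drop the index $j$.

### 2.2 Procedures

A *procedure* draws a random seed. It then repeatedly either stops, or picks an unused unit $i$ and an arm $W_i$ and observes $Y_i=y_i(W_i)$. Each choice is a measurable function of the seed and the past.

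The seed and the observations form the transcript $\mathcal D$. From it, the procedure outputs a candidate $\hat w$ and an estimate $\hat\tau$, with $\mathbb E_y|\hat\tau|<\infty$ for all $y$. Let $p_w(y)=\mathbb P_y(\hat w=w)$.

#### 2.2.1 Objectives for selection

The regret is

$$
\mathrm{Reg}=\sup_y\mathbb E_y\big[\max_w\tau_w-\tau_{\hat w}\big].
$$

For $d=1$, a procedure is *$(\Delta,\delta)$-correct* if it selects the best treatment with probability at least $1-\delta$ whenever that treatment leads all others by at least $\Delta$.

#### 2.2.2 Objectives for estimation

The marginal criteria are

$$
\mathrm{Bias}=\sup_y\big|\mathbb E_y[\hat\tau-\tau_{\hat w}]\big|,\qquad
\mathrm{RMSE}=\sup_y\big(\mathbb E_y[(\hat\tau-\tau_{\hat w})^2]\big)^{1/2}.
$$

The conditional criteria range over all $y,w$ with $p_w(y)>0$:

$$
\mathrm{CBias}=\sup_{y,w}\big|\mathbb E_y[\hat\tau-\tau_w\mid\hat w=w]\big|,
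$$

$$
\mathrm{Width}_\alpha=\inf\Big\{H:\ \sup_{y,w}\mathbb P_y\big(|\hat\tau-\tau_w|>H\mid\hat w=w\big)\le\alpha\Big\}.
$$

Thus $\mathrm{Width}_\alpha$ is the smallest fixed half-width that gives conditional coverage $1-\alpha$.

A star denotes an infimum over procedures. For $\mathrm{Bias}^*(\rho)$ and $\mathrm{RMSE}^*(\rho)$, it is over those with $\mathrm{Reg}\le\rho$. For $\mathrm{CBias}^*(\Delta,\delta)$ and $\mathrm{Width}^*_\alpha(\Delta,\delta)$, it is over the $(\Delta,\delta)$-correct ones. The letters $c,C$ denote positive constants that depend only on their subscripts.

### 2.3 Literature

In sampling models, the mean of the selected normal population has no unbiased estimator after a single stage (Putter and Rubinstein 1968). A later stage repairs this (Cohen and Sackrowitz 1989; Stallard and Kimani 2018). Conditional intervals come from splitting (Cox 1975), conditioning (Fithian, Sun and Taylor 2014; Andrews, Kitagawa and McCloskey 2024), or randomized selection (Tian and Taylor 2018). Bakshi, Gao, Gao and Panigrahi (2026) select winners with exponential weights, as we do. Their inference uses a known or consistently estimable covariance matrix. The obstruction studied here is one of identification, so further stages cannot remove it.

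In the finite-population model, the variance of the usual effect estimator is not identified (Neyman 1923; Robins 1988; Aronow, Green and Lee 2014). Our lower bounds have the same origin. Dai, Gradu and Harshaw (2023) and Li and Zhao (2026) analyze adaptive experiments in this model for prespecified contrasts. The closest work on selection is Freidling, Zhao and Gao (2024), who give selective randomization tests and intervals for homogeneous effects. Imai and Li (2023) evaluate learned rules when units are sampled from a target population. We know of no earlier lower bound on the bias of a selected finite-population effect over all designs.

Our design uses the exponential mechanism of McSherry and Talwar (2007). Stable selection is known to limit overfitting in sampling models (Dwork et al. 2015; Jung et al. 2020; Zrnic and Jordan 2023), and Proposition 1 adapts that idea. Lemma 3 is a converse: here, small conditional bias forces a form of stability. The step from stability to the factor $\log K$ resembles packing arguments in differential privacy (Hardt and Talwar 2010).

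## 3 Experiment design

The obstruction already appears in a simple two-treatment test.

**Example 1 (Half of the winner's curse cannot be removed).** Let $K=2$, and suppose the control outcomes are known to be zero. Assign the two treatments by fair coins. Select the one with the larger estimate $\hat\mu_a=(2/N)\sum_{W_i=a}Y_i$, breaking ties at random. Let $c_N\approx0.80/\sqrt N$ be the expected absolute average of $N$ fair signs.

Draw the $y_i(1)$ as independent fair signs, and compare two populations.

- If $y_i(2)=y_i(1)$, the observed lead is all noise, and $\mathbb E\tau_{\hat w}=0$.
- If $y_i(2)=-y_i(1)$, the observed lead equals the true lead, and $\mathbb E\tau_{\hat w}=c_N$.

The data have the same law in both cases, so every estimator has worst-case bias at least $c_N/2$. The bias of $\hat\mu_{\hat w}$ always lies in $[0,c_N]$ (Appendix A). Subtracting the constant $c_N/2$ is therefore minimax for bias, and no data-dependent correction does better.

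Sample splitting does not avoid the problem. If the pilot happens to contain units that respond well to the winner, those units are missing from the held-out sample. To reduce the bias further, the selection itself must become less sensitive to the outcomes.

**Algorithm 1 (Two-stage design with exponential selection).**

*Input:* a class $\Pi\subseteq[K]^N$ of rules, a pilot probability $\pi\in(0,1/K)$, a sensitivity $\varepsilon\in[0,1]$, and offsets $g_w$, which are zero by default. Put $r=1-K\pi$.

1. **Labels.** Draw independent labels $A_i$. Each value in $[K]$ has probability $\pi$, and two further values $\mathsf T$ and $\mathsf C$ have probability $r/2$ each.
2. **Pilot stage.** Give treatment $A_i$ to each unit with $A_i\in[K]$. Compute $S_w=\sum_{i:A_i=w(i)}Y_i$.
3. **Selection.** Draw $\hat w\in\Pi$ with probabilities $q_w\propto\exp(\varepsilon S_w+g_w)$.
4. **Second stage.** Give treatment $\hat w(i)$ to units labeled $\mathsf T$, and control to units labeled $\mathsf C$.
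5. **Output.** Return the hold-out and corrected estimates

$$
\hat\tau^{\rm ho}=\frac{2}{Nr}\Big(\sum_{A_i=\mathsf T}Y_i-\sum_{A_i=\mathsf C}Y_i\Big),\qquad
\hat\tau^{\rm cor}=\hat\tau^{\rm ho}+\frac{2\pi\varepsilon}{Nr}\sum_{A_i=\mathsf T}(1+Y_i^2).
$$

The correction removes an estimable part of the bias and centers the remaining part.

## 4 Theory

### 4.1 Impossibility of conditional unbiasedness

**Theorem 1.** *Let $d=1$. If a procedure has $\mathrm{CBias}=0$, then $p_w(y)$ does not depend on $y$, for every $w$.*

Conversely, any constant selection probabilities are compatible with $\mathrm{CBias}=0$: draw the winner first, then randomize it against control.

The proof, in Appendix C.1, shows that an unbiased estimator would have to recover products of two potential outcomes of the same unit.

### 4.2 Regret against bias

Let $m_K$ be the expected maximum of $K$ independent standard normals. Recall that $m_K^2\ge c\log K$, and that $m_K^2\sim2\log K$ as $K\to\infty$.

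**Theorem 2.** *Let $K,d,n,\rho$ vary along any sequence with $0<\rho\le1$ and $\rho\to0$.*

*(a) If $n\rho^2\ge\log K$, then*

$$
\mathrm{RMSE}^*(\rho)\ge\mathrm{Bias}^*(\rho)\ge(1-o(1))\frac{d\,m_K^2}{8N\rho}.
$$

*(b) If $n\rho^2\ge32K\log K$, some procedure has*

$$
\mathrm{Reg}\le\rho,\qquad\mathrm{Bias}\le\frac{d\log K}{N\rho},\qquad\mathrm{RMSE}\le\mathrm{Bias}+\frac C{\sqrt N}.
$$

*(c) If $n\rho^2/(K\log K)\to\infty$, then*

$$
\mathrm{Bias}^*(\rho)\sim\frac{d\log K}{4N\rho}\quad\text{when }K\to\infty,\qquad
\mathrm{Bias}^*(\rho)\sim\frac1{8N\rho}\quad\text{when }K=2,\ d=1.
$$

*In the first case, $\mathrm{RMSE}^*(\rho)\sim\mathrm{Bias}^*(\rho)$ whenever $\sqrt N\,\mathrm{Bias}^*(\rho)\to\infty$.*

The theorem has two consequences for fixed $K$.

The first concerns the objective of Xu, Qian and Gao, with $d=1$. Suppose that $\sup_y\mathbb E_y(\hat\tau-\max_w\tau_w)^2\le A/N$. Then $\mathrm{Reg}\le\sqrt{A/N}+\mathrm{Bias}$, and part (a) gives $\mathrm{Bias}\ge c_{A,K}/\sqrt N$ for large $N$. Thus a procedure with root-$N$ accuracy cannot even be asymptotically unbiased on that scale.

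The second concerns personalization, with $d\to\infty$ and $d=o(N)$. For a super-population target, sample splitting has regret $O(\sqrt{d/N})$ and evaluates the learned rule with error $O(N^{-1/2})$. For the enrolled population, any procedure with that regret has worst-case evaluation error at least of order $\sqrt{d/N}$. The two targets have different minimax rates.

The lower bound compares populations that have the same marginals but different dependence between arms. Their expected selected effects differ by a multiple of the divergence of the selection probabilities, and small regret forces this divergence to be large. The upper bound for large $K$ draws $\varepsilon$ uniformly from an interval. Details are in Appendix C.3.

### 4.3 Selection error against conditional accuracy

**Theorem 3.** *Let $d=1$. Let $K,\Delta,\delta$ vary with $N$ so that $\Delta\to0$, $\delta\le1/8$ and $L:=\log(K/\delta)\to\infty$. Consider either of the following cases.*

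1. *$KL/(N\Delta^2)\to0$. Put $b=2L/(N\Delta)$.*
2. *$K=2$ and $8L/(N\Delta^2)\to x\in(0,1)$. Put $b=\frac\Delta2\big(1-\sqrt{1-x}\big)$.*

*Then $\mathrm{CBias}^*(\Delta,\delta)\sim b$. If also $\sqrt N\,b\to\infty$, then $\mathrm{Width}^*_\alpha(\Delta,\delta)\sim b$ for each fixed $\alpha\in(0,1/2)$.*

For two treatments, both cases are described by one curve:

$$
\log(1/\delta)\sim\tfrac12N\,b\,(\Delta-b),\qquad0<b<\Delta/2.
$$

As the error exponent approaches $N\Delta^2/8$, the unavoidable conditional bias approaches half the gap.

Now fix $K$ and let $N^{-1/2}\ll\Delta\ll1$. Selection alone can achieve error $\exp(-c_KN\Delta^2)$. By Theorem 3, conditional intervals of fixed width $O(N^{-1/2})$ force a worst-case selection error of at least $\exp(-O(\sqrt N\Delta))$. The proof of the theorem is in Appendix C.4.

### 4.4 Finite-sample guarantee

**Proposition 1.** *Run Algorithm 1 with any class $\Pi$, and put $\beta=2\pi\varepsilon(1+2\varepsilon)e^\varepsilon$. For all $y$, all $w\in\Pi$ and all $\alpha\in(0,1)$,*

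$$
\big|\mathbb E_y[\hat\tau^{\rm cor}-\tau_w\mid\hat w=w]\big|\le\beta,
$$

$$
\mathbb P_y\left(|\hat\tau^{\rm cor}-\tau_w|>\beta+\frac6r\sqrt{\frac{\log(2/\alpha)}{2N}}\ \middle|\ \hat w=w\right)\le\alpha.
$$

*Both bounds hold for $\hat\tau^{\rm ho}$ with $2\beta$ in place of $\beta$.*

The bounds depend on neither the size of $\Pi$ nor the probability of the conditioning event. The proof is in Appendix B.

## 5 Discussion

Selection turns the unidentified dependence between potential outcomes into a source of bias. The optimal response is to limit the sensitivity of the selection and to allow for the remaining bias in the interval.

Our lower bounds concern the effect on the whole enrolled population. They do not apply to a super-population mean, or to the effect on held-out units alone, so they do not contradict Xu, Qian and Gao. They are also worst-case statements, and some of the extremal populations have strongly dependent potential outcomes.

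Three questions remain open.

- **Remaining constants.** For fixed $K$, Theorem 2 gives only the order unless $K=2$ and $d=1$. It also gives no exact constant when the regret is comparable to the sampling noise.
- **Restricted heterogeneity.** A bound on the variation of unit-level effects should reduce the minimax bias. The resulting trade-off would support a sensitivity analysis.
- **General classes of rules.** Proposition 1 covers every class, whereas our lower bounds cover stratified ones.

## A Details of Example 1

Let $\xi_i=1$ if $W_i=1$, and $\xi_i=-1$ otherwise. Put $Z=N^{-1}\sum_i\xi_i\{y_i(1)+y_i(2)\}/2$. Each $\hat\mu_a$ is unbiased, and $\hat\mu_1-\hat\mu_2=\mu_1-\mu_2+2Z$. Hence

$$
\mathbb E_y[\hat\mu_{\hat w}-\mu_{\hat w}]=\mathbb E[Z\operatorname{sgn}(\mu_1-\mu_2+2Z)].
$$

This is the covariance of two nondecreasing functions of $Z$, so it is nonnegative. It is at most $\mathbb E|Z|$, which is at most $c_N$ by convexity in the coefficients of the $\xi_i$. When $y_i(2)=-y_i(1)$, we have $Z=0$ and $\tau_{\hat w}=|\mu_1|$.

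## B Estimator derivations

Fix $y$. Let $q^{(i)}$ be the selection distribution computed with unit $i$ left out of the scores. It depends only on the other labels $A_{-i}$. Define

$$
q_{i,a}=\sum_{w:w(i)=a}q_w^{(i)},\qquad\bar y_i=\sum_{a\in[K]}q_{i,a}y_i(a).
$$

If $A_i\in\{\mathsf T,\mathsf C\}$, then $q=q^{(i)}$. If $A_i=a\in[K]$, then

$$
\frac{q_w}{q_w^{(i)}}=1+\big(\mathbf 1\{w(i)=a\}-q_{i,a}\big)\psi_{i,a},\qquad
\psi_{i,a}=\frac{e^{\varepsilon y_i(a)}-1}{1+q_{i,a}(e^{\varepsilon y_i(a)}-1)}.
$$

The ratio $q_w/q_w^{(i)}$ is at least $e^{-\varepsilon}$. The number $\psi_{i,a}$ lies between $1-e^{-\varepsilon y_i(a)}$ and $e^{\varepsilon y_i(a)}-1$, so $|\psi_{i,a}-\varepsilon y_i(a)|\le\varepsilon^2$.

Averaging over $A_i$ gives $\mathbb E[q_w\mid A_{-i}]=q_w^{(i)}(1+x_{i,w})$, where $1+x_{i,w}\ge e^{-\varepsilon}$ and

$$
x_{i,w}=\pi\varepsilon\{y_i(w(i))-\bar y_i\}+\pi\zeta_{i,w},\qquad|\zeta_{i,w}|\le2\varepsilon^2(1-q_{i,w(i)}).\tag{1}
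$$

**Proof of Proposition 1.** Let $\mathbb Q$ be the law of the labels given $\hat w=w$. By Bayes' rule,

$$
\mathbb Q(A_i=\mathsf T\mid A_{-i})=\mathbb Q(A_i=\mathsf C\mid A_{-i})=\frac{r/2}{1+x_{i,w}}.
$$

On $\{\hat w=w\}$, write $\hat\tau^{\rm cor}=N^{-1}\sum_iX_i$, where $X_i\in[-2/r,4/r]$ is a function of $A_i$ alone. Abbreviate $u=y_i(w(i))$, $z=y_i(0)$ and $v=\bar y_i$. By (1),

$$
\begin{aligned}
\mathbb E_{\mathbb Q}[X_i\mid A_{-i}]-(u-z)
&=\frac{\pi\varepsilon(1+u^2)-(u-z)x_{i,w}}{1+x_{i,w}}\\
&=\frac{\pi\varepsilon(1+uv+uz-vz)-\pi(u-z)\zeta_{i,w}}{1+x_{i,w}}.
\end{aligned}
$$

The multilinear function $1+uv+uz-vz$ equals $\pm2$ at the vertices of $[-1,1]^3$, so its absolute value is at most $2$ on the cube. The display is therefore bounded by $\beta$ in absolute value. This proves the bias bound.

By the tower property, $\mathbb E_{\mathbb Q}[X_i\mid A_1,\dots,A_{i-1}]$ is also within $\beta$ of $u-z$. Subtracting these conditional means from the $X_i$ gives martingale differences whose conditional ranges have length at most $6/r$. The Azuma–Hoeffding inequality gives the tail bound.

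For $\hat\tau^{\rm ho}$, the display becomes $-(u-z)x_{i,w}/(1+x_{i,w})$. Its absolute value is at most $4\pi\varepsilon(1+\varepsilon)e^\varepsilon\le2\beta$, and the same argument applies. ∎

We also need the marginal bias of $\hat\tau^{\rm ho}$. Unit $i$ contributes

$$
-\frac1N\,\mathbb E\sum_wq_w^{(i)}\{y_i(w(i))-y_i(0)\}\,x_{i,w}.
$$

Let $V_i=\sum_aq_{i,a}y_i(a)^2-\bar y_i^2\in[0,1]$. Substituting (1) gives

$$
\Big|\mathbb E[\hat\tau^{\rm ho}-\tau_{\hat w}]+\frac{\pi\varepsilon}N\sum_i\mathbb EV_i\Big|
\le\frac{4\pi\varepsilon^2}N\sum_i\mathbb E\Big[1-\sum_aq_{i,a}^2\Big].\tag{2}
$$

## C Proofs

### C.1 Proof of Theorem 1

Fix a unit $i$ and all other rows of $y$. Given the seed, neither the decision to use unit $i$ nor its arm depends on row $i$. If the unit receives arm $a$, the transcript depends on its row only through $y_i(a)$. Splitting according to the arm shows that the expectation of any integrable statistic is *additive*, meaning that it has the form $\sum_{a=0}^Kf_a(y_i(a))$.

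Write $p_w=\sum_af_a(y_i(a))$. Conditional unbiasedness gives $p_w\tau_w=\mathbb E_y[\hat\tau\mathbf 1\{\hat w=w\}]$, which is additive too. Hence

$$
\{y_i(w)-y_i(0)\}\sum_af_a(y_i(a))
$$

is additive, and its mixed difference in any two distinct coordinates vanishes.

For $a\notin\{0,w\}$, the mixed difference in coordinates $w$ and $a$ is an increment of $y_i(w)$ times an increment of $f_a$. So $f_a$ is constant. This holds for every $w$, and therefore $p_w=1-\sum_{w'\ne w}p_{w'}$ does not depend on $y_i(w)$ either. The mixed difference in coordinates $w$ and $0$ now shows that $f_0$ is constant.

Thus $p_w$ does not depend on row $i$, and $i$ was arbitrary. ∎

### C.2 Indistinguishable populations

The remaining lower bounds average over random tables with entries $\pm1$. Fix $h\le1/2$ and put $\kappa=1-h$. Take means $\theta_{j,a}\in[-h,h]$ and a vector $s\in\{-1,0,1\}^{K+1}$.

Give each unit an independent hidden fair sign $\xi_i$. Given these signs, draw all entries independently, with $y_i(a)$ having mean $\theta_{j,a}+\kappa s_a\xi_i$ in stratum $j$. The rows are then independent. A row in stratum $j$ has mean $\theta_j$ and covariance

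$$
\Sigma_{j,aa}=1-\theta_{j,a}^2,\qquad\Sigma_{j,aa'}=\kappa^2s_as_{a'}\quad(a\ne a').
$$

Define

$$
U_{j,a}=\sum_{i\text{ in stratum }j:\ W_i=a}\frac{Y_i-\theta_{j,a}}{1-\theta_{j,a}^2}.
$$

**Lemma 1.** *The law $\mathbb P_\theta$ of the transcript does not depend on $s$. Its density with respect to $\mathbb P_0$ is $\prod_i(1+\theta_{j(i),W_i}Y_i)$, where the product is over observed units and $j(i)$ is the stratum of $i$. For every transcript event $F$,*

$$
\frac{\partial\mathbb P_\theta(F)}{\partial\theta_{j,a}}=\mathbb E_\theta[\mathbf 1_FU_{j,a}].
$$

*Given $\mathcal D$, the rows are independent and*

$$
\mathbb E_{\theta,s}[\mu_{j,a}\mid\mathcal D]=\theta_{j,a}+\frac1n\sum_{a'=0}^K\Sigma_{j,aa'}U_{j,a'}.\tag{3}
$$

*Proof.* Given the seed, a feasible sequence of observations occurs exactly when $y_i(W_i)=Y_i$ for each unit in it. This event restricts at most one entry per row, and it has probability $\prod_i\{(1+\theta_{j(i),W_i}Y_i)/2\}$. That gives the density and the conditional independence.

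The derivative formula follows because $Y/(1+\theta Y)=(Y-\theta)/(1-\theta^2)$ for $Y=\pm1$.

A function of a binary variable is affine. Hence

$$
\mathbb E[y_i(a)\mid y_i(a')]=\theta_{j,a}+\Sigma_{j,aa'}\frac{y_i(a')-\theta_{j,a'}}{1-\theta_{j,a'}^2}.
$$

Summing over the stratum gives (3). ∎

**Lemma 2.** *Let $s=(0,1,\dots,1)$. For $a\in[K]$, write $\mu_{j,a}=\theta_{j,a}+\kappa\bar\xi_j+e_{j,a}$, where $\bar\xi_j$ is the average hidden sign in stratum $j$. Then*

$$
\mathbb P(|e_{j,a}|>t)\le2\exp\Big(-\frac{nt^2}{8h+2t}\Big),\qquad
\mathbb E\max_{a\in[K]}|e_{j,a}|\le C\Big(\sqrt{\frac{h\log K}n}+\frac{\log K}n\Big).
$$

*Proof.* Given the hidden signs, $e_{j,a}$ is an average of independent centered variables. Each is bounded by $2$ and has variance at most $1-(1-2h)^2\le4h$. Bernstein's inequality gives the first bound. A union bound and integration give the second. ∎

### C.3 Proof of Theorem 2

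**Part (a).** Clearly $\mathrm{RMSE}\ge\mathrm{Bias}$. Consider a procedure with $\mathrm{Reg}\le\rho$.

Put $h=\sqrt\rho$ and $\sigma=2\rho/m_K$. Set $\theta_{j,0}=0$. Draw the other means independently from $\mathcal N(0,\sigma^2)$ conditioned on $[-h,h]$, and call this density $f$.

Since $(h/\sigma)^2\ge c\log K/\rho$, we have $K\exp(-h^2/(2\sigma^2))\to0$ uniformly in $K$. Gaussian tail bounds then give

$$
\mathbb E\max_{a\in[K]}\theta_{j,a}=(2+o(1))\rho,\qquad Kf(h)=o(1/\sigma)=o(\rho/\sigma^2).\tag{4}
$$

First average the regret bound under $s=(0,1,\dots,1)$. The term $\kappa\bar\xi_j$ cancels from every difference between treatments. By Lemma 2 and $n\rho^2\ge\log K$, the errors $e_{j,a}$ contribute $O(\sqrt h\,\rho+\rho^2)=o(\rho)$. Hence

$$
\frac1d\sum_j\mathbb E\,\theta_{j,\hat w_j}\ge(1-o(1))\rho.\tag{5}
$$

Next fix $\theta$, and compare $s=0$ with $s=(0,1,\dots,1)$. Let $p_{j,a}(\theta)=\mathbb P_\theta(\hat w_j=a)$. By Lemma 1, the expectation of $\mu_{j,\hat w_j}$ under the first choice, minus that under the second, is

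$$
-\frac{\kappa^2}n\sum_{\substack{a,a'\in[K]\\a\ne a'}}\frac{\partial p_{j,a}}{\partial\theta_{j,a'}}
=\frac{\kappa^2}n\sum_{a\in[K]}\frac{\partial p_{j,a}}{\partial\theta_{j,a}}.
$$

The equality uses $\sum_ap_{j,a}=1$. The expectations of $\hat\tau$ and of the control averages agree under the two choices. Therefore

$$
2\,\mathrm{Bias}\ge\frac{\kappa^2}{nd}\sum_j\sum_{a\in[K]}\frac{\partial p_{j,a}}{\partial\theta_{j,a}}.
$$

Average over $\theta$ and integrate by parts, as in Stein (1981). Since $f'(t)=-tf(t)/\sigma^2$ and $0\le p_{j,a}\le1$,

$$
\mathbb E\sum_{a\in[K]}\frac{\partial p_{j,a}}{\partial\theta_{j,a}}\ge\frac{\mathbb E\,\theta_{j,\hat w_j}}{\sigma^2}-Kf(h).
$$

By (4) and (5),

$$
2\,\mathrm{Bias}\ge(1-o(1))\frac{\rho}{n\sigma^2}=(1-o(1))\frac{m_K^2}{4n\rho}.
$$

This proves (a).

**Part (b).** Put

$$
\pi=\frac1{2K},\qquad\Lambda=\frac{\log K}{\rho-\sqrt{8K\log K/n}},\qquad\bar\varepsilon=\frac\Lambda{n\pi}.
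$$

The hypothesis gives $\Lambda\le2\log K/\rho$ and $\bar\varepsilon\le\rho/8$.

Independently in each stratum, draw $\varepsilon$ uniformly from $[0,\bar\varepsilon]$ and run Algorithm 1 on the $K$ constant rules. Estimate the stratum's effect by $\hat\tau^{\rm ho}+\pi\varepsilon/2$, and report the average over strata. We analyze one stratum and drop its index.

*Regret.* Let $\hat\mu_a=S_a/(n\pi)$ and $\lambda=n\pi\varepsilon$, so that $\lambda$ is uniform on $[0,\Lambda]$. Given the pilot and $\lambda$, the mean of $\hat\mu_{\hat w}$ is $\partial_\lambda\log\sum_ae^{\lambda\hat\mu_a}$. Averaging over $\lambda$ gives

$$
\mathbb E[\hat\mu_{\hat w}\mid\text{pilot}]=\frac1\Lambda\Big(\log\sum_ae^{\Lambda\hat\mu_a}-\log K\Big)\ge\max_a\hat\mu_a-\frac{\log K}\Lambda.
$$

For $0\le t\le1$, independence of the labels gives $\mathbb Ee^{t(S_a-n\pi\mu_a)}\le e^{n\pi t^2}$. Taking $t=\sqrt{\log K/(n\pi)}\le1$ yields

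$$
\mathbb E\max_a(\hat\mu_a-\mu_a)\le\frac{\log K+n\pi t^2}{n\pi t}=\sqrt{\frac{8K\log K}n}.
$$

Each $\hat\mu_a$ is unbiased, so the regret is at most $\log K/\Lambda+\sqrt{8K\log K/n}=\rho$.

*Bias.* By (2), the absolute bias given $\varepsilon$ is at most $\pi\varepsilon/2+4\pi\varepsilon^2$. Hence

$$
\mathrm{Bias}\le\frac\Lambda{4n}\Big(1+\frac{16\bar\varepsilon}3\Big)\le\frac{\log K}{n\rho}.\tag{6}
$$

*Variance.* We have $\pi\bar\varepsilon=\Lambda/n\le C/\sqrt n$. Integrating the tail bound of Proposition 1 shows that each stratum's error has second moment at most $C/n$. These errors are independent, so their average has variance at most $C/N$. This proves (b).

**Part (c), $K\to\infty$.** Here $\Lambda\sim\log K/\rho$ and $\bar\varepsilon\to0$. The first bound in (6) therefore matches part (a). The claim about RMSE follows from the variance bound.

**Part (c), $K=2$ and $d=1$.** For the lower bound, put $h=2\rho$. For $|t|\le h$, let $u(t)=\mathbb P_\theta(\hat w=2)$ at $\theta=(0,-t,t)$.

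By Lemma 1, the values of $\mathbb E\tau_{\hat w}$ under $s=(0,1,-1)$ and $s=(0,1,1)$ differ by $2\kappa^2u'(t)/N$. Thus $|u'(t)|\le N\,\mathrm{Bias}/\kappa^2$.

At $t=\pm h$, the regret bound and Lemma 2 give

$$
2h\{1-u(h)\}\le\rho+o(\rho),\qquad2h\,u(-h)\le\rho+o(\rho).
$$

Consequently

$$
\tfrac12-o(1)\le u(h)-u(-h)\le4\rho N\,\mathrm{Bias}/\kappa^2,
$$

which is the required lower bound.

For the upper bound, take $\pi=1/4$ and $\varepsilon=4/\sqrt N$. Draw $G$ uniformly from $[-\ell,\ell]$, with $\ell$ chosen below. Use offsets $g_1=\sqrt N\,G$ and $g_2=0$, and report $\hat\tau^{\rm ho}+1/(N\ell)$.

In (2), we have $0\le V_i\le4q_{i,1}q_{i,2}$ and $1-\sum_aq_{i,a}^2=2q_{i,1}q_{i,2}$. As a function of $g_1$, the product $q_{i,1}q_{i,2}$ is a logistic density. Hence $\mathbb E[q_{i,1}q_{i,2}]\le1/(2\ell\sqrt N)$, and (2) gives

$$
\mathrm{Bias}\le\frac{1+4\varepsilon}{N\ell}.
$$

Treatment 1 is selected when $\mu_1-\mu_2+G+X>0$. Here $X$ is the error of $\hat\mu_1-\hat\mu_2$ plus $N^{-1/2}$ times an independent standard logistic variable. It is independent of $G$, and $\mathbb EX^2\le C/N$. With $D=|\mu_1-\mu_2|$, the regret given $X$ is at most

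$$
\frac{D(\ell+|X|-D)_+}{2\ell}\le\frac{(\ell+|X|)^2}{8\ell}.
$$

Since $\sqrt N\rho\to\infty$, we can choose $\ell=(8-o(1))\rho$ so that $\mathrm{Reg}\le\rho$. ∎

### C.4 Proof of Theorem 3

Use the populations of Appendix C.2 with $d=1$, and write $p_w(\theta)=\mathbb P_\theta(\hat w=w)$. We first show that conditional accuracy limits how fast these probabilities can change.

**Lemma 3.** *Let $v\in\{-1,0,1\}^{K+1}$ have $v_0=v_w=0$. Let $t\ge0$, and suppose that $\theta$ and $\theta+tv$ lie in $[-h,h]^{K+1}$. Then*

$$
p_w(\theta+tv)\ge e^{-\lambda t-C_0}\,p_w(\theta)\tag{7}
$$

*for each of the following choices:*

1. *$\lambda=N\,\mathrm{CBias}/(2\kappa^2)$ and $C_0=0$;*
2. *$\lambda=N\,\mathrm{Width}_\alpha/(2\kappa^2)+C_\alpha\sqrt N$ and $C_0=C_\alpha$, where $\alpha<1/2$.*

*Proof.* Define $s^\pm$ by $s^\pm_w=1$, $s^\pm_0=-1$, and $s^\pm_a=\pm v_a$ for the other arms. Put $U_v=\sum_av_aU_a$. By (3),

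$$
\mathbb E_{\theta,s^\pm}[\tau_w\mid\mathcal D]=M\pm\frac{2\kappa^2}NU_v,\tag{8}
$$

where $M$ is the same for both signs.

*First choice.* For each sign,

$$
\big|\mathbb E_{\theta,s^\pm}[(\hat\tau-\tau_w)\mathbf 1\{\hat w=w\}]\big|\le\mathrm{CBias}\cdot p_w(\theta).
$$

Subtract the two expectations and use (8) and Lemma 1. This gives $|\partial_vp_w|\le\lambda p_w$, and integration gives (7).

*Second choice.* Let $H=\mathrm{Width}_\alpha$. Choose $z>2$ so that $\gamma:=1-2\alpha/(1-4/z^2)>0$, and define the event

$$
F=\big\{2\kappa^2|U_v|/N>H+z/\sqrt N\big\}.
$$

On $F$, the estimate $\hat\tau$ is more than $H+z/\sqrt N$ away from at least one of the means in (8). Given $\mathcal D$, the variance of $\tau_w$ is at most $4/N$ under either sign. By Chebyshev's inequality, the two conditional probabilities of $|\hat\tau-\tau_w|>H$ sum to at least $1-4/z^2$ on $F$. Conditional coverage therefore gives

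$$
(1-4/z^2)\,\mathbb P_\theta(F,\ \hat w=w)\le2\alpha\,p_w(\theta).
$$

Equivalently, $\mathbb P_\theta(F^c,\ \hat w=w)\ge\gamma p_w(\theta)$.

Consider a step of length $t'\le1/(4\sqrt N)$. By Lemma 1 and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$
\frac{d\mathbb P_{\theta+t'v}}{d\mathbb P_\theta}\ge\exp\big(t'U_v-4Nt'^2\big).
$$

Integrating over $F^c\cap\{\hat w=w\}$ gives

$$
p_w(\theta+t'v)\ge\gamma\exp\Big(-\frac{NHt'}{2\kappa^2}-\frac z2-\frac14\Big)p_w(\theta).
$$

At most $4\sqrt N\,t+1$ such steps give (7). ∎

**Lower bounds.** Consider a $(\Delta,\delta)$-correct procedure. We show that either choice in Lemma 3 must satisfy

$$
\lambda\ge(1-o(1))Nb/2.\tag{9}
$$

This proves both lower bounds, because $\kappa\to1$ below, and $\sqrt N=o(Nb)$ in the claim about width.

Fix $\eta>0$, and put $h=D=(1+\eta)\Delta$. Suppose that, in $\theta$, treatment $a$ leads every other treatment by at least $D$. By Lemma 2, it leads by at least $\Delta$ in the realized table, except with probability $2Ke^{-c_\eta N\Delta}$. Since $L=O(N\Delta^2)=o(N\Delta)$, for large $N$ we have

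$$
1-p_a(\theta)\le2\delta\le1/4.\tag{10}
$$

*Case 1.* Choose $a$ with $p_a(0)\le1/K$. Starting from $\theta=0$, lower the means of all other treatments to $-t$. By (10) and continuity, $p_a=1/2$ at some $t_1\in[0,D]$. Applying (7) to $w=a$ along the reversed path gives

$$
1/K\ge\tfrac12e^{-\lambda t_1-C_0}.
$$

From that point, raise $\theta_a$ from $0$ to $D-t_1$. Apply (7) to each $w\ne a$, sum, and use (10):

$$
2\delta\ge\tfrac12e^{-\lambda(D-t_1)-C_0}.
$$

Multiplying the two inequalities gives $\lambda D\ge L-\log8-2C_0$. Since $\eta$ is arbitrary, (9) follows.

*Case 2.* Relabel so that $p_1(0)\ge1/2$, and let $\theta=(0,-b,b)$. Then

$$
\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\sum_i\Big\{\tfrac12\log(1-\theta_{W_i}^2)+Y_i\operatorname{artanh}\theta_{W_i}\Big\}.
$$

Under $\mathbb P_0$, the second terms, taken in order of observation, are martingale differences. Their sum has variance at most $N\operatorname{artanh}^2b$. It is therefore at least $-2\sqrt N\operatorname{artanh}b$ with probability at least $3/4$. Since $b\to0$ and $Nb^2\to\infty$,

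$$
p_1(\theta)\ge\tfrac14(1-b^2)^{N/2}e^{-2\sqrt N\operatorname{artanh}b}=e^{-(1+o(1))Nb^2/2}.
$$

Now raise $\theta_2$ by $D-2b$. By (7), (10) and the relation $L\sim Nb(\Delta-b)/2$,

$$
\lambda(D-2b)\ge L-\tfrac12Nb^2-o(N\Delta^2)=\tfrac12Nb(\Delta-2b)-o(N\Delta^2).
$$

Both $b$ and $\Delta-2b$ are fixed positive multiples of $\Delta$. Letting $\eta\downarrow0$ gives (9).

**Upper bounds.** Run Algorithm 1 on the constant rules and report $\hat\tau^{\rm cor}$. Suppose that treatment $a^*$ leads by at least $\Delta$. For $a\ne a^*$, we have $q_a\le e^{\varepsilon(S_a-S_{a^*})}$. Independence of the labels gives

$$
\begin{aligned}
\mathbb P_y(\hat w=a)&\le\prod_i\Big\{1+\pi(e^{\varepsilon y_i(a)}-1)+\pi(e^{-\varepsilon y_i(a^*)}-1)\Big\}\\
&\le\exp\big\{-N\pi\varepsilon\Delta+2N\pi(e^\varepsilon-1-\varepsilon)\big\}.
\end{aligned}
$$

Fix a small $\eta>0$. Put $b'=(1+\eta)b$ and $\varepsilon=b'/(2\pi)$. The choices of $\pi$ below ensure that $\varepsilon\to0$. The procedure is then $(\Delta,\delta)$-correct as soon as

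$$
\tfrac12Nb'\{\Delta-(1+o(1))\varepsilon\}\ge L.\tag{11}
$$

In Case 1, take $\pi=1/(2K)$. Then $\varepsilon=Kb'=o(\Delta)$, so (11) holds for large $N$.

In Case 2, take $\pi=(1-r)/2$, so that $\varepsilon=b'/(1-r)$. The function $t\mapsto t(\Delta-t)$ is strictly increasing below $\Delta/2$. For small $\eta$, and then a small fixed $r>0$, (11) again holds for large $N$.

In both cases $\beta=(1+o(1))b'$. Proposition 1 gives

$$
\mathrm{CBias}\le(1+o(1))b',\qquad\mathrm{Width}_\alpha\le(1+o(1))b'+O(N^{-1/2}).
$$

Letting $\eta\downarrow0$ completes the proof. ∎
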